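# Optimal Compression of $\ell_p$ Embeddings with Applications to Laplacian Tensors of Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering with a Laplacian tensor of order $r$ embeds the vertices of a hypergraph in $\ell_r$. We determine how many bits are needed to store all distances among $n$ points of $\ell_p$ with relative error $\varepsilon$, in the worst case over all dimensions. The bounds match up to factors depending only on $p$, for every $1\le p<\infty$, all large $n$, and all small $\varepsilon$. If $p>2$, the distances lie in $[1,\Phi]$ with $\Phi\ge16$, and $\varepsilon^{-p}\le n^{0.99}$, the answer is $\Theta_p(n\varepsilon^{-p}\log n+n\log\log\Phi)$. Thus, at fixed accuracy, $\ell_p$ configurations are as compressible as Euclidean ones. For even $p=r\ge4$, a code of this length also recovers the clique and star costs of every possible hyperedge. As an application, we prove the existence of degree-preserving sparsifiers with $O_r(n\varepsilon^{-r}\log n)$ edges for the corresponding Laplacian tensors, with no restriction on edge sizes or weights.

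**Key words.** Laplacian tensor, hypergraph clustering, metric compression, sketching, sparsification

**AMS subject classifications.** 05C65, 15A69, 46B85, 68P30

## 1. Introduction

Spectral clustering works with two objects: a Laplacian, which records affinities, and an embedding, which turns the vertices into points. For matrix methods, both have small approximate descriptions. The Johnson–Lindenstrauss lemma [15] reduces a Euclidean embedding of $n$ vertices to $O(\varepsilon^{-2}\log n)$ coordinates, and the theorem of Batson, Spielman, and Srivastava [7] reduces a graph Laplacian to $O(n\varepsilon^{-2})$ edges.

For hypergraphs, Chen, Qi, and Zhang [9] and Chang, Chen, Qi, and Yan [8] replaced the Laplacian matrix of [21] by a tensor of even order $r$. The objective in [8] is a weighted sum of $r$th powers of $\ell_r$ distances between embedded vertices. That paper closes by pointing out that the size of the tensor is an obstacle on large hypergraphs. This raises a basic question: does the passage from order two to order $r$ increase the amount of information that must be kept, and by how much?

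For the embedding, this is the problem of metric compression. Suppose all distances lie in $[1,\Phi]$. Indyk and Wagner [13] proved that $\Theta(n\varepsilon^{-2}\log n+n\log\log\Phi)$ bits are necessary and sufficient in $\ell_p$ for $1\le p\le2$, when $\varepsilon$ is not too small. Alon and Klartag [2] settled the Euclidean problem with additive error.

For $p>2$, the bound of [13] grows linearly with the dimension. Sketches of individual points that do not depend on the rest of the data must also grow polynomially with the dimension [6]. Positive results are known for average distortion with a large constant factor [5], and for additive error on incompressible sets [11]. A recent preprint [17] reduces the dimension to $n^{o(1)}$ for fixed $p$ and $\varepsilon$. Combined with [13], it gives $n^{1+o(1)}+O(n\log\log\Phi)$ bits, the best earlier bound that we know of.

For the Laplacian, the general theorem of Jambulapati, Lee, Liu, and Sidford [14] keeps about $n^{r/2}\varepsilon^{-2}$ terms, up to logarithmic factors. Spanners give nearly linear size for graphs, but with distortion polynomial in $n$ when $r$ is fixed [1].

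**Our contributions.** I. For each fixed $1\le p<\infty$, we find the optimal code length up to constant factors, for all large $n$, all small $\varepsilon$, and all $\Phi\ge16$ (Theorem 3.1). The main new case is $p>2$, where the only change from the Euclidean answer is that $\varepsilon^{-2}$ becomes $\varepsilon^{-p}$. II. For $p\ge2$, a code of length $O_p(n\varepsilon^{-p}\log n+n\log\log\Phi)$ can be queried locally (Theorem 4.4). For even $p=r\ge4$, a code of this length recovers all $r$-fold inner products of difference vectors, with error relative to the product of their norms (Theorem 5.1). III. The Laplacian tensors of [8] and [9] have sparsifiers with $O_r(n\varepsilon^{-r}\log n)$ edges, even when edges of arbitrary sizes are allowed (Theorem 5.4). This last result is an existence theorem.

Several ingredients come from earlier work. Storing displacements between nearby points is the approach of [13], and our choice of displacements is the emulator of Thorup and Zwick [20]. Random rescaling followed by hashing comes from precision sampling [3]; see also [5]. We combine precisions as in multilevel Monte Carlo [12]. The new ingredient is a sketch that can be added across levels. Long vectors receive large tables and short vectors receive small ones, and a sum can be decoded even when the long vectors almost cancel.

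Section 2 fixes notation. Section 3 states the main theorem, proves the lower bound, and selects the displacements. Section 4 constructs the code. Section 5 gives the applications to tensors, and section 6 concludes.

## 2. Preliminaries

Vectors are bold, tensors are calligraphic, and logarithms have base two. We write $\|\cdot\|$ for the $\ell_p$ norm, with $p=r$ in statements about tensors. The positive constants $c,C$ may change from line to line. They depend only on $p$ and, in section 4, on an integer $b$. Unless stated otherwise, $n\ge4$, $0<\varepsilon\le1/2$, and $\Phi\ge16$.

Let $V=\{1,\dots,n\}$. A matrix $X\in\mathbb R^{n\times k}$ has columns $\mathbf x_1,\dots,\mathbf x_k$ and rows $X_1,\dots,X_n$. Put $\rho_{ij}=\|X_i-X_j\|$. We call $X$ a *$\Phi$-configuration* if $1\le\rho_{ij}\le\Phi$ whenever $i\ne j$.

**Definition 2.1.** *An $\varepsilon$-code is a map from bit strings to arrays $(\hat\rho_{ij})$ with the following property. For every $k$ and every $\Phi$-configuration $X\in\mathbb R^{n\times k}$, some string is mapped to an array satisfying*
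$$|\hat\rho_{ij}-\rho_{ij}|\le\varepsilon\rho_{ij}\qquad(i\ne j).$$
*The least worst-case string length of an $\varepsilon$-code is denoted by $\operatorname{Bits}_p(n,\varepsilon,\Phi)$.*

The decoder knows only $p,n,\varepsilon,\Phi$, and the string. In particular, it has no access to the random choices of the encoder.

Let $G=(V,E,s)$ be a hypergraph with positive edge weights $s_e$ and degrees $d_i=\sum_{e\ni i}s_e>0$. Its edges may have any sizes greater than one. For an even integer $r$, the *clique form* and the *star form* of $e$ are, respectively,
$$\mathcal F_e\mathbf x^r=\sum_{\{i,j\}\subseteq e}(x_i-x_j)^r,\qquad \mathcal F_e\mathbf x^r=\sum_{i\in e}\Big(x_i-\frac1{|e|}\sum_{j\in e}x_j\Big)^r.\tag{2.1}$$
Either choice defines a normalized Laplacian tensor by
$$\mathcal L\mathbf x^r=\sum_{e\in E}s_e\,\mathcal F_e(\Delta^{-1/r}\mathbf x)^r,\qquad \Delta=\operatorname{diag}(d_1,\dots,d_n).\tag{2.2}$$
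For an $r$-uniform hypergraph, these are the tensor of [8] and, up to a constant, that of [9]. We write $\operatorname{tr}(\mathcal AX^r)=\sum_h\mathcal A\mathbf x_h^r$. The clustering model of [8] is
$$\min\ \operatorname{tr}(\mathcal LX^r)\quad\text{s.t. }X^\top X=I.\tag{2.3}$$
For the clique form, $\operatorname{tr}(\mathcal F_eX^r)=\sum_{\{i,j\}\subseteq e}\rho_{ij}^r$. Hence the objective of (2.3) depends only on the $\ell_r$ distances between the rows of $\Delta^{-1/r}X$.

## 3. The compression problem

Define
$$\Psi(n,D)=n\min\{n,D\}\big(1+|\log(n/D)|\big).$$
Changing either argument by a bounded factor changes $\Psi$ by a bounded factor. Also, $\Psi(n,D)\ge n\log n$ for $D\ge1$.

**Theorem 3.1.** *Let $1\le p<\infty$ and $D=\varepsilon^{-\max\{p,2\}}$. There are positive constants $c,C,\varepsilon_0,n_0$, depending only on $p$, such that for $n\ge n_0$, $0<\varepsilon\le\varepsilon_0$, and $\Phi\ge16$,*
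$$c\big(\Psi(n,D)+n\log\log\Phi\big)\le\operatorname{Bits}_p(n,\varepsilon,\Phi)\le C\big(\Psi(n,D)+n\log\log\Phi\big).$$

As in [13], the case $p<2$ reduces to $p=2$. Indeed, $(\rho_{ij}^{p/2})$ is then a Euclidean metric [19], and relative error $\varepsilon/3$ in this metric gives relative error at most $\varepsilon$ in $\rho_{ij}$. Conversely, every finite Euclidean set embeds isometrically in a finite-dimensional $\ell_p$ space; see [4]. From now on, $p\ge2$.

### 3.1. The lower bound

*Proof of the lower bound in Theorem 3.1.* Let $N=\lfloor n/2\rfloor$, and let $\mathbf e_a,\mathbf f_a$ be distinct coordinate vectors. Take $Y\in[0,1/2]^{N\times N}$ with rows of norm at most one. Consider the points $\mathbf e_1,\dots,\mathbf e_{n-N}$ and
$$\mathbf q_i=\sum_{a=1}^NY_{ia}\mathbf e_a+\theta_i\mathbf f_i\qquad(1\le i\le N),$$
where $\theta_i\ge1$ is chosen so that $\|\mathbf q_i\|^p=2$. All distances lie in $[1,4]$, and
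$$\|\mathbf e_a-\mathbf q_i\|^p=2+(1-Y_{ia})^p-Y_{ia}^p\qquad(a\le N).$$
The derivative of the right side in $Y_{ia}$ is at most $-p2^{2-p}$. So there is $C_0=C_0(p)$ such that two matrices differing by at least $\xi=C_0\varepsilon$ in some entry need different strings. Choose $\varepsilon_0,n_0$ so that $\xi\le1/2$ and $N^{-1/p}\le1/2$, and put $D'=\xi^{-p}$.

If $D'\le N$, let each row have $\lfloor D'/2\rfloor$ entries equal to $\xi$ and the others zero. The logarithm of the number of such matrices is at least
$$N(D'/4)\log(2N/D').$$
If $D'>N$, let the entries be arbitrary multiples of $\xi$ in $[0,N^{-1/p}]$. The logarithm is then
$$N^2\log\big(1+\lfloor(D'/N)^{1/p}\rfloor\big).$$
In both cases it is at least $c\Psi(N,D')$, and hence at least $c\Psi(n,D)$.

For the second term, take the points $(\Phi/4)\mathbf e_a$ for $a\le n-N$ and $(\Phi/4)\mathbf e_a+\tau_a\mathbf f_a$ for $a\le N$, where each $\tau_a$ is a power of four in $[1,\Phi/4]$. These are $\lfloor\log_4\Phi\rfloor^N$ different $\Phi$-configurations, and no two can share a string. The larger of the two lower bounds is at least half their sum. ∎

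### 3.2. A sparse system of links

A *link* is an ordered pair of vertices together with a nonnegative integer, its *level*. The next lemma is a version of the construction in [20].

**Lemma 3.2.** *Let $A\ge1$, and let $\rho$ be a metric on $V$. There is a list of links, some marked as parent links, with levels at most $L=O(\log\log n)$, such that the following hold.*

1. *The sum of $A^{\ell+1}$ over all links, where $\ell$ is the level of the link, is at most $C_An$. Here $C_A$ depends only on $A$.*
2. *For each $i\ne j$, the list alone determines a walk from $i$ to $j$ with at most two links of each level. Its links of level $\ell$ have length at most $2\cdot4^\ell\rho_{ij}$.*

*Proof.* Put $q_\ell=2^{1-(3/2)^\ell}$, and let $L$ be the least integer with $q_L\le1/n$. Start with $V_0=V$. For $\ell<L$, obtain $V_{\ell+1}$ by keeping each point of $V_\ell$ independently with probability $q_{\ell+1}/q_\ell$. Set $V_{L+1}=\emptyset$.

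For $u\in V_\ell$, order $V_\ell$ by distance from $u$, beginning with $u$ and breaking ties by index. At level $\ell$, link $u$ to every point up to and including the first point of $V_{\ell+1}$, which is its parent. If there is no such point, link $u$ to all of $V_\ell$.

The expected number of links of level $\ell<L$ is at most
$$nq_\ell^2/q_{\ell+1}=2n\,2^{-(3/2)^\ell/2}.$$
At level $L$ it is $\mathbb E|V_L|^2\le2nq_L$. These bounds decay doubly exponentially in the level, so some outcome satisfies (1).

For (2), start with $i_0=i$ and $j_0=j$. If $i_\ell$ is linked to $j_\ell$ at level $\ell$, use that link and stop. Otherwise move to the parents $i_{\ell+1}$ and $j_{\ell+1}$. In this case
$$\rho(i_\ell,i_{\ell+1})\le\rho(i_\ell,j_\ell),\qquad \rho(j_\ell,j_{\ell+1})\le\rho(j_\ell,i_{\ell+1})\le2\rho(i_\ell,j_\ell).$$
Thus $\rho(i_{\ell+1},j_{\ell+1})\le4\rho(i_\ell,j_\ell)$. The procedure stops by level $L$, and the length bounds follow by induction. ∎

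## 4. Computation of the code

Lemma 3.2 allows us to spend exponentially many bits in $\ell$ on a link of level $\ell$. What remains is to recover the norm of a sum from descriptions of very different sizes. Fix an integer $b\ge1$.

**Definition 4.1.** *A finite sum $\mathbf y=\sum_ac_a\mathbf z_a$ in $\mathbb R^k$, in which each index has a level $\ell(a)\ge0$, is admissible if each level has at most $b$ indices and*
$$|c_a|\le1,\qquad\|\mathbf z_a\|\le4^{\ell(a)+1},\qquad\|\mathbf y\|\le b.$$
*The vectors $\mathbf z_a$ need not be distinct.*

For such a sum, let $I_\ell$ be the set of indices of level $\ell$, let $L$ be an upper bound on the levels, and put $\mathbf y_\ell=\sum_{\ell(a)\ge\ell}c_a\mathbf z_a$. Subtracting the lower levels from $\mathbf y$ gives
$$\|\mathbf y_\ell\|\le b4^{\ell+1}.\tag{4.1}$$

### 4.1. Tables at a single precision

In this subsection $p>2$. Give $\Omega=\{1,\dots,k\}\times(0,\infty)$ the product $\nu$ of counting measure and $p\theta^{p-1}d\theta$. For $\omega=(h,\theta)$ and $\mathbf z\in\mathbb R^k$, set $z(\omega)=z_h/\theta$. This is linear in $\mathbf z$, and
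$$\nu\{|z(\omega)|\ge u\}=u^{-p}\|\mathbf z\|^p\qquad(u>0).\tag{4.2}$$
For $\varphi(u)=\min\{1,(|u|-1)_+\}$ and $\gamma=\int_1^2u^{-p}du$, it follows that
$$\int\varphi(z(\omega))\,d\nu=\gamma\|\mathbf z\|^p.\tag{4.3}$$

Fix $0<\delta\le1/8$. Let $Q_\ell$ round toward zero to a multiple of $\delta4^{-\ell}/b$. Let $T_\ell(u)=u$ if $|u|>2\delta4^{-\ell}$, and $T_\ell(u)=0$ otherwise. For an admissible sum, define $\tilde y_{L+1}=0$ and
$$\tilde y_\ell(\omega)=T_\ell\big(\tilde y_{\ell+1}(\omega)\big)+\sum_{a\in I_\ell}c_aQ_\ell\big(z_a(\omega)\big).\tag{4.4}$$
Downward induction gives
$$|\tilde y_\ell(\omega)-y_\ell(\omega)|\le4\delta4^{-\ell},\tag{4.5}$$
because the inherited error, the threshold, and the rounding contribute at most $\delta4^{-\ell}$, $2\delta4^{-\ell}$, and $\delta4^{-\ell}$. Hence $g_\delta=\varphi\circ\tilde y_0$ vanishes where $|y(\omega)|<1/2$, and
$$|g_\delta(\omega)-\varphi(y(\omega))|\le4\delta\,\mathbf 1\{|y(\omega)|\ge1/2\}.\tag{4.6}$$
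Put $K=4b(16b)^p$.

**Lemma 4.2.** *Let $\lambda\ge1$ and $0<\beta<1$, and let $\Pi$ be a Poisson process on $\Omega$ with intensity $\lambda\nu$. Using $\Pi$ and independent random bits, one can assign a table to each pair $(\mathbf z,\ell)$ with $\|\mathbf z\|\le4^{\ell+1}$ so that the following hold.*

1. *The table has a self-delimiting encoding of expected length at most*
$$C\lambda\delta^{-p}K^{\ell+1}\big(\ell+1+\log(\lambda/\beta)\big).$$
2. *There is a deterministic rule that, given only the tables, levels, and coefficients of any fixed admissible sum, returns $\sum_{\omega\in\Pi}g_\delta(\omega)$ with probability at least $1-\beta$.*

*Proof.* Let $B_\ell$ be the least power of two satisfying
$$B_\ell\ge8^{p+1}\beta^{-1}2^\ell\lambda^2\delta^{-p}K^{2\ell+2}.\tag{4.7}$$
Give each point of $\Pi$ an independent uniform infinite bit string. Its first $\log B_\ell$ bits specify its *bucket* at level $\ell$. Each bucket of level $\ell$ splits into buckets of level $\ell+1$, called its children.

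The table of $(\mathbf z,\ell)$ has one entry for each bucket $U$ of level $\ell$. If some $\omega\in U$ has $Q_\ell(z(\omega))\ne0$, the entry is one such value. Otherwise it is zero.

(1) Put $v_\ell=\lambda\delta^{-p}K^{\ell+1}$, and regard the entries as integers in units of $\delta4^{-\ell}/b$. By (4.2), the expected number of entries of magnitude at least $u\ge1$ is at most $v_\ell u^{-p}$. So, in expectation, there are at most $v_\ell$ nonzero entries and their magnitudes sum to at most $2v_\ell$.

Divide the buckets into equal blocks, with the number of blocks a power of two in $[v_\ell,2v_\ell)$. For each nonzero entry, write a flag, its position within the block, its sign, and its magnitude in unary. Close each block with one bit. A position takes $O(\ell+1+\log(\lambda/\beta))$ bits, since $\delta^{-p}$ cancels in $B_\ell/v_\ell$. This proves (1).

(2) The decoder imitates (4.4) on buckets. It sets $Y_{L+1}=0$ and
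$$Y_\ell(U)=F_\ell(U)+\sum_{a\in I_\ell}c_a\operatorname{Table}_a(U).$$
Here $F_\ell(U)$ is the first nonzero value of $T_\ell(Y_{\ell+1}(U'))$ among the children $U'$ of $U$, or zero if there is none. The output is $\sum_U\varphi(Y_0(U))$.

For the analysis, define
$$\chi_\ell(\omega)=\max_{0\le j\le\ell}4^j\max\Big\{|y_{j+1}(\omega)|,\ b\max_{a\in I_j}|z_a(\omega)|\Big\}.$$
Call $\omega\in\Pi$ *$\ell$-visible* if $\chi_\ell(\omega)\ge\delta$, and *$\ell$-heavy* if $\chi_\ell(\omega)\ge1/8$. Both properties persist as $\ell$ increases, and heavy points are visible. By (4.1) and (4.2),
$$\nu\{\chi_\ell\ge u\}\le K^{\ell+1}u^{-p}.$$
The expected numbers of $\ell$-visible and $\ell$-heavy points are therefore at most $v_\ell$ and $h_\ell=8^p\lambda K^{\ell+1}$.

A bucket $U$ of level $\ell$ is *clean* if, for every $\ell\le j\le L$, no bucket of level $j$ inside $U$ contains two $j$-visible points. Let $\mathsf E$ be the event that, for every $\ell\le L$, each $\ell$-heavy point lies in a clean bucket of level $\ell$.

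A failure of $\mathsf E$ is witnessed by an $\ell$-heavy point and two $j$-visible points that collide inside its bucket. The heavy point may or may not be one of the two. The factorial moment formula for a Poisson process and (4.7) give
$$\Pr(\mathsf E^c)\le\sum_{0\le\ell\le j}\Big(\frac{h_\ell v_j}{B_j}+\frac{h_\ell v_j^2}{B_\ell B_j}\Big)\le\frac\beta4\sum_{j\ge0}(j+1)2^{-j}=\beta.$$
We prove two claims by downward induction on $\ell$. At $\ell=L$, the terms inherited from level $L+1$ are zero, and only the table entries need to be considered.

*Claim 1. Let $U$ be a clean bucket of level $\ell$. If $U$ contains an $\ell$-visible point $\omega$, then $Y_\ell(U)=\tilde y_\ell(\omega)$. If it contains none, then $Y_\ell(U)=0$.*

The children of $U$ are clean. Suppose a child $U'$ has $T_\ell(Y_{\ell+1}(U'))\ne0$. By induction, $Y_{\ell+1}(U')=\tilde y_{\ell+1}(\omega')$ for some $\omega'\in U'$. Then (4.5) gives $|y_{\ell+1}(\omega')|>\delta4^{-\ell}$, so $\omega'$ is $\ell$-visible. Every nonzero table entry at $U$ also comes from an $\ell$-visible point. This settles the case where there is no such point.

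Otherwise that point $\omega$ is unique. It is also $(\ell+1)$-visible, so the child containing it has value $\tilde y_{\ell+1}(\omega)$. Thus $F_\ell(U)=T_\ell(\tilde y_{\ell+1}(\omega))$, and the table entries are $Q_\ell(z_a(\omega))$. The claim follows from (4.4).

*Claim 2. On $\mathsf E$, if a bucket $U$ of level $\ell$ contains no $\ell$-heavy point, then $|Y_\ell(U)|\le4^{-\ell}/2$.*

A child with no $(\ell+1)$-heavy point has a value of magnitude at most $4^{-\ell}/8$, by induction. A child containing such a point $\omega'$ is clean, so its value is $\tilde y_{\ell+1}(\omega')$ by Claim 1. Since $\omega'$ is not $\ell$-heavy, (4.5) gives
$$|\tilde y_{\ell+1}(\omega')|\le4^{-\ell}/8+\delta4^{-\ell}\le4^{-\ell}/4.$$
Hence $|F_\ell(U)|\le4^{-\ell}/4$. Each of the at most $b$ table entries has magnitude at most $4^{-\ell}/(8b)$, which proves the claim.

On $\mathsf E$, the $0$-heavy points occupy distinct clean buckets of level zero, and each contributes $g_\delta(\omega)$ by Claim 1. All other buckets contribute zero by Claim 2. Finally, a point that is not $0$-heavy has $|y(\omega)|<1/4$, so $g_\delta(\omega)=0$. The output is therefore $\sum_{\omega\in\Pi}g_\delta(\omega)$. ∎

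### 4.2. Combining precisions

A single table with $\delta\approx\varepsilon$ and $\lambda\approx\varepsilon^{-2}$ would cost about $\varepsilon^{-p-2}$ bits. To reach the exponent $p$, we take many samples at low precision and few at high precision.

**Proposition 4.3.** *Let $p\ge2$. There is $A=A(p,b)\ge1$ such that, for all $k$ and $\varepsilon$, there are jointly distributed random maps $S_0,S_1,\dots$ and a deterministic decoder with the following properties. The map $S_\ell$ sends each $\mathbf z\in\mathbb R^k$ with $\|\mathbf z\|\le4^{\ell+1}$ to a string of fixed length at most $A^{\ell+1}\varepsilon^{-p}$. For any fixed admissible sum $\mathbf y$, the decoder receives the triples $(S_{\ell(a)}(\mathbf z_a),\ell(a),c_a)$ and returns $\|\mathbf y\|^p$ within $\varepsilon$ with probability at least $9/10$. The decoder does not depend on $k$.*

*Proof.* We first obtain the length bound in expectation, with failure probability at most $1/50$.

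Let $p>2$. Choose a power of two $\delta_0\in(c\varepsilon/2,c\varepsilon]$, where $c\le1/8$ is a small constant. Put
$$\delta_j=2^j\delta_0,\qquad\lambda_j=2^{j(p+2)/2},\qquad\beta_j=2^{-j}/400$$
for $0\le j\le J$, where $\delta_J=1/8$. Set $G_j=g_{\delta_j}-g_{\delta_{j+1}}$ for $j<J$, and $G_J=g_{\delta_J}$. By (4.2) and (4.6), $|G_j|\le12\delta_j$, and $G_j$ is supported on a set of measure at most $(2b)^p$.

Take independent Poisson processes $\Pi_j$ with intensities $\lambda_j\nu$. Apply Lemma 4.2 to $\Pi_j$ with failure parameter $\beta_j$, at precision $\delta_j$ and, if $j<J$, also at precision $\delta_{j+1}$. The string $S_\ell(\mathbf z)$ consists of all these tables. Except with probability $1/100$, the decoder obtains
$$Z=\sum_{j=0}^J\lambda_j^{-1}\sum_{\omega\in\Pi_j}G_j(\omega).$$
We have $\mathbb EZ=\int g_{\delta_0}d\nu$, which is within $4\delta_0(2b)^p$ of $\gamma\|\mathbf y\|^p$ by (4.3) and (4.6). Moreover,
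$$\operatorname{Var}Z=\sum_j\lambda_j^{-1}\int G_j^2\,d\nu\le C\delta_0^2\sum_{j\ge0}2^{-j(p-2)/2}\le C\delta_0^2.$$
For small enough $c$, Chebyshev's inequality shows that $Z/\gamma$ has error at most $\varepsilon$ except with probability $1/100$. The expected length of $S_\ell(\mathbf z)$ is at most
$$CK^{\ell+1}\delta_0^{-p}\sum_{j\ge0}(\ell+1+j)2^{-j(p-2)/2}\le C(\ell+1)K^{\ell+1}\varepsilon^{-p}.$$

For $p=2$, we use projection and random rounding, as in [2, 13]. Take a standard Gaussian vector $\mathbf g$ and uniform variables $\vartheta,\vartheta'\in[0,1]$, all independent. Store the two integers
$$\lfloor4^\ell\langle\mathbf g,\mathbf z\rangle+\vartheta\rfloor,\qquad\lfloor4^\ell\langle\mathbf g,\mathbf z\rangle+\vartheta'\rfloor$$
in signed unary, at expected cost $O(16^\ell)$. Summing with coefficients $c_a4^{-\ell(a)}$ gives two estimates of $\langle\mathbf g,\mathbf y\rangle$. Conditional on $\mathbf g$, they are independent and unbiased, and their errors are at most $2b$. Their product has mean $\|\mathbf y\|^2$ and variance at most $C$. The average of $O(\varepsilon^{-2})$ independent copies has the required accuracy.

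In either case, cap the length at level $\ell$ at $100b\,2^{\ell+1}$ times the bound on its expectation. Pad shorter strings and replace longer ones by zeros. By Markov's inequality, the probability that a string in a given admissible sum is replaced is at most $1/100$. A sufficiently large $A$ bounds the resulting lengths. ∎

If we store $M$ independent sketches and return a median, the failure probability is at most
$$2^M10^{-M/2}\le2^{-M/2}.\tag{4.8}$$

### 4.3. The algorithm and its length

Take $b=2$ and the corresponding constant $A$. Choose links for a $\Phi$-configuration $X$ by Lemma 3.2. For a link $a=(u,v)$ of level $\ell$ with $u\ne v$, write
$$X_u-X_v=2^{\kappa_a}\mathbf z_a,\qquad\kappa_a\in\mathbb Z,\qquad2\cdot4^\ell<\|\mathbf z_a\|\le4^{\ell+1}.\tag{4.9}$$
Links with $u=v$ are omitted from all sums. If $a$ lies on the walk from $i$ to $j$, then $2^{\kappa_a}\le\rho_{ij}$ by Lemma 3.2(2). Hence, for every $R\ge\rho_{ij}$,
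$$\frac{X_i-X_j}R=\sum_{a\text{ on the walk}}\pm\frac{2^{\kappa_a}}R\,\mathbf z_a\tag{4.10}$$
is admissible.

> **Algorithm LINK.** Compression of a configuration in $\ell_p$.
>
> *Encoding.* Store the links and the exponents $\kappa_a$. Draw $M=\lceil C\log n\rceil$ independent copies of the maps in Proposition 4.3, with accuracy $4^{-p}\varepsilon$. Store the $M$ sketches of each $\mathbf z_a$.
>
> *Query $(i,j)$.*
> 1. Find the walk from $i$ to $j$, and set $R=\sum_a4^{\ell(a)+1}2^{\kappa_a}$, summed over the walk.
> 2. Compute the median estimate $u$ of $(\rho_{ij}/R)^p$ from (4.10).
> 3. If $u<3^{-p}$, halve $R$ and return to step 2. Otherwise output $\hat\rho_{ij}=Ru^{1/p}$ and $R_{ij}=R$.

**Theorem 4.4.** *Let $p\ge2$. For every $\Phi$-configuration, some outcome of Algorithm LINK has length at most $C(n\varepsilon^{-p}\log n+n\log\log\Phi)$ and satisfies*
$$|\hat\rho_{ij}-\rho_{ij}|\le\varepsilon\rho_{ij},\qquad\rho_{ij}\le R_{ij}\le4\rho_{ij}\qquad(i\ne j).$$
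*Each query reads at most $(\varepsilon^{-p}+\log\log\Phi)(\log n)^C$ bits.*

*Proof.* There are $O(n)$ links. Since $4^{-L-1}\le2^{\kappa_a}\le\Phi$, a link and its exponent take $O(\log n+\log\log\Phi)$ bits. By Lemma 3.2(1), the sketches take $O(Mn\varepsilon^{-p})$ bits in total.

The initial $R$ lies in $[\rho_{ij},11\cdot4^L\rho_{ij}]$. Thus at most $2L+4$ of its successive values are at least $\rho_{ij}$. By (4.8) and a union bound, some outcome is accurate for all these values and all pairs. Fix such an outcome.

Suppose $R\ge\rho_{ij}$. If $u<3^{-p}$, then
$$(\rho_{ij}/R)^p<3^{-p}+4^{-p}\varepsilon\le2^{-p},$$
so $R/2\ge\rho_{ij}$. The query therefore stops with $R\ge\rho_{ij}$. At that point
$$(\rho_{ij}/R)^p\ge3^{-p}-4^{-p}\varepsilon\ge4^{-p}.$$
So $R\le4\rho_{ij}$, and $u$ has relative error at most $\varepsilon$. Taking the $p$th root does not increase this error.

For the last assertion, sort the records by level and endpoints, and include the parent of the first endpoint in each record. Records of one level have a common length, and a header gives the number of records of each level. A query makes $O(L)$ binary searches and reads $O(L)$ records. Since $A^{L+1}\le(\log n)^C$, the bound follows. ∎

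Theorem 4.4 is already optimal when $D\le n^{0.99}$. Successive refinement covers the remaining range.

*Proof of the upper bound in Theorem 3.1.* First apply Theorem 4.4 with accuracy $1/2$. At a cost of $O(n\log n+n\log\log\Phi)$ bits, the decoder learns the links, the exponents, and all $R_{ij}$. Put
$$u_{ij}=(\rho_{ij}/R_{ij})^p\in[4^{-p},1].$$
After stage $t$, the decoder will know every $u_{ij}$ within $2^{-t}$. At stage zero, the estimate $1/2$ suffices. One bit, indicating on which side of the old estimate $u_{ij}$ lies, takes any pair from stage $t-1$ to stage $t$.

Let $D_t=2^{tp}$. If $D_t>n$, send this bit for every pair. If $D_t\le n$, send $\lceil2\log(2n/D_t)\rceil$ fresh sketches of every link, with accuracy $2^{-t}$. By (4.8), for some outcome the median estimates fail on at most $nD_t$ pairs. Send the set of these pairs, using at most $\lceil nD_t\log(en/D_t)\rceil$ bits, and send the correcting bit for each of them. Such a stage costs $O(nD_t\log(2n/D_t))$ bits.

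Stop at the first $t$ with $2^{-t}\le4^{-p}\varepsilon$. All distances are then known with relative error at most $\varepsilon$, and $D_t\le CD$. Since the $D_t$ increase geometrically, the stages cost $O(nD\log(2n/D))$ bits in total if $D\le n$, and $O(n^2\log(2D/n))$ bits if $D>n$. Both bounds are $O(\Psi(n,D))$. ∎

## 5. Applications to Laplacian tensors

In this section $p=r\ge4$ is even, and $\mathcal F_e$ denotes either of the forms in (2.1).

### 5.1. Recovering all edge costs

For a list $\alpha=((i_1,j_1),\dots,(i_r,j_r))$ of pairs of distinct vertices, define
$$\Lambda_\alpha(X)=\sum_{h=1}^k\prod_{t=1}^r(X_{i_th}-X_{j_th}),\qquad\rho_\alpha=\prod_{t=1}^r\rho_{i_tj_t}.$$
Thus $\Lambda_\alpha(X)$ is the contraction of the tensor $\sum_h\mathbf x_h^{\otimes r}$ with $r$ differences of coordinate vectors. Hölder's inequality gives $|\Lambda_\alpha(X)|\le\rho_\alpha$.

**Theorem 5.1.** *Every $\Phi$-configuration $X$ in $\ell_r$ has a description of at most $C(n\varepsilon^{-r}\log n+n\log\log\Phi)$ bits from which every $\Lambda_\alpha(X)$ can be recovered within $\varepsilon\rho_\alpha$.*

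*Proof.* Take $b=2r$, and choose the links with the corresponding $A$. Obtain all $R_{ij}$ as in Theorem 4.4. Put $\mathbf w_t=(X_{i_t}-X_{j_t})/R_{i_tj_t}$. Since $r$ is even, polarization gives
$$\sum_h\prod_{t=1}^r(\mathbf w_t)_h=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\Big\|\sum_t\sigma_t\mathbf w_t\Big\|^r.$$
By (4.10), each sum inside a norm is admissible. There are at most $2^rn^{2r}$ such sums as $\alpha$ varies. By (4.8), some choice of $O(\log n)$ fresh sketches per link estimates the $r$th powers of all their norms within $4^{-r}\varepsilon$. Multiply by $\prod_tR_{i_tj_t}\le4^r\rho_\alpha$. ∎

**Corollary 5.2.** *For every $e\subseteq V$ with $|e|\ge2$, this description determines $\operatorname{tr}(\mathcal F_eX^r)$ with relative error at most $2^r\varepsilon$.*

*Proof.* For the clique form, take all pairs in $\alpha$ equal to $(i,j)$, and sum over $\{i,j\}\subseteq e$. For the star form, let $\bar X_e$ be the mean of the rows indexed by $e$. Substitute $X_i-\bar X_e=|e|^{-1}\sum_{j\in e}(X_i-X_j)$ and expand the $r$th power. The total error is at most
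$$\varepsilon\sum_{i\in e}\Big(\frac1{|e|}\sum_{j\in e}\rho_{ij}\Big)^r\le\frac\varepsilon{|e|}\sum_{i,j\in e}\rho_{ij}^r\le2^r\varepsilon\sum_{i\in e}\|X_i-\bar X_e\|^r.\qquad∎$$

### 5.2. Sparse Laplacian tensors

To allow arbitrary weights, we first remove the dependence on $\Phi$ by keeping $n-1$ real scale parameters.

**Lemma 5.3.** *Let $0<\eta\le1/2$. There is a collection of at most $2^{Cn\eta^{-r}\log n}$ tuples $(P_e)_{e\subseteq V,\,|e|\ge2}$ of polynomials of degree at most $r$ in $n-1$ variables with the following property. For every $X$ with $n$ distinct rows, some tuple and some $\tau\in\mathbb R^{n-1}$ satisfy*
$$|P_e(\tau)-\operatorname{tr}(\mathcal F_eX^r)|\le\eta\operatorname{tr}(\mathcal F_eX^r)\quad\text{for all }e.$$

*Proof.* Put $\varepsilon=c\eta$ for a small constant $c$. Take a minimum spanning tree of the rows, and list its edge vectors $\mathbf w_1,\dots,\mathbf w_{n-1}$ in nondecreasing order of norm. Set
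$$\tau_1=\frac{\|\mathbf w_1\|}2,\qquad\tau_{a+1}=\tau_a\max\Big\{1,\frac{\varepsilon\|\mathbf w_{a+1}\|}{n\|\mathbf w_a\|}\Big\}.$$
Let $X'$ have edge vectors $\mathbf w'_a=\mathbf w_a/\tau_a$ on the same tree. Their norms are nondecreasing, begin at two, and have consecutive ratios at most $n/\varepsilon$. The ratio equals $n/\varepsilon$ whenever $\tau_{a+1}>\tau_a$.

Let $t=t(i,j)$ be the largest index on the tree path from $i$ to $j$. Minimality of the tree gives $\|\mathbf w_t\|\le\rho_{ij}$. If $a$ is on the path and $\tau_a<\tau_t$, then $\tau_t\|\mathbf w'_a\|\le(\varepsilon/n)\|\mathbf w_t\|$. Summing along the path gives
$$\|\tau_{t(i,j)}(X'_i-X'_j)-(X_i-X_j)\|\le\varepsilon\rho_{ij}.\tag{5.1}$$
In particular, $\|X'_i-X'_j\|\ge(1-\varepsilon)\|\mathbf w'_t\|\ge1$. So $X'$ is a $\Phi$-configuration with $\Phi=2n(n/\varepsilon)^n$.

Store the ordered tree and the description of $X'$ from Theorem 5.1. This takes $O(n\varepsilon^{-r}\log n)$ bits. Let $\hat\Lambda_\alpha$ be the decoded estimate of $\Lambda_\alpha(X')$. By (5.1) and Hölder's inequality,
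$$\Big|\hat\Lambda_\alpha\prod_{(i,j)\in\alpha}\tau_{t(i,j)}-\Lambda_\alpha(X)\Big|\le C\varepsilon\rho_\alpha.$$
The first term is a monomial in $\tau$ determined by the stored string. Combining these monomials as in Corollary 5.2 gives $P_e$. ∎

The next proof reduces the number of edges by repeated partial coloring, as in the work of Reis and Rothvoss [18]. Each coloring optimizes a linear objective, an idea used by Eldan and Singh [10]. We also use the following bound [16, Theorem 6.2.1]: $m$ real polynomials of degree at most $r$ in $N$ variables, where $2\le N\le m$, have at most $(50rm/N)^N$ sign patterns.

**Theorem 5.4.** *Let $r\ge4$ be even. Let $\mathcal L$ be the clique or star Laplacian tensor (2.2) of a hypergraph on $n$ vertices, with arbitrary edge sizes and positive weights. There is a reweighted subhypergraph with the same degrees and at most $Cn\varepsilon^{-r}\log n$ edges whose Laplacian tensor satisfies*
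$$(1-\varepsilon)\mathcal L\mathbf x^r\le\tilde{\mathcal L}\mathbf x^r\le(1+\varepsilon)\mathcal L\mathbf x^r\qquad(\mathbf x\in\mathbb R^n).$$
*The constant $C$ depends only on $r$.*

*Proof.* Suppose there are $m$ edges, and put $\zeta=(C_1n\log n/m)^{1/r}$ for a large constant $C_1$. Assuming $\zeta\le1/2$, we show how to remove $m/200$ edges with relative error $\zeta$.

Write $v_e(X)=s_e\operatorname{tr}(\mathcal F_eX^r)\ge0$. Let $W$ be the closure of the set of vectors $v(X)$ with $\sum_ev_e(X)\le m$, where $X$ has any number of columns. This set is compact. It is convex because scaled matrices can be concatenated. Put
$$H=\Big\{\xi\in\mathbb R^E:\sum_{e\ni i}s_e\xi_e=0\text{ for every }i\in V\Big\}.$$
For $\sigma\in\{\pm1\}^E$, the minimax theorem gives a saddle point $(\xi,u)$ of
$$\max_{\xi\in H\cap[-1,1]^E}\ \min_{u\in W-W}\ \langle\xi,\sigma-u/\zeta\rangle.$$
The value is nonnegative, since zero is a feasible choice of $\xi$. Hence $\langle\xi,u'\rangle\le\zeta\langle\xi,\sigma\rangle\le\zeta m$ for every $u'\in W-W$. By homogeneity,
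$$\Big|\sum_e\xi_es_e\mathcal F_e\mathbf x^r\Big|\le\zeta\sum_es_e\mathcal F_e\mathbf x^r\qquad(\mathbf x\in\mathbb R^n).\tag{5.2}$$
The optimality conditions of the linear program in $\xi$ give $a\in H^\perp$ such that
$$u_e+\zeta a_e=\zeta\sigma_e\quad\text{whenever }|\xi_e|<1.\tag{5.3}$$

Suppose that, for every $\sigma$, fewer than $m/100$ coordinates have $|\xi_e|=1$. Write $u=v^+-v^-$ with $v^\pm\in W$. Choose $X^\pm$ with distinct rows such that $\sum_ev_e(X^\pm)\le m$ and $|v_e(X^\pm)-v^\pm_e|\le\zeta/8$ for all $e$. Outside a set of $2m/100$ edges, both $v_e(X^\pm)$ are at most $100$.

Apply Lemma 5.3 to $X^\pm$ with $\eta=\zeta/800$. By (5.3), for all but $3m/100$ edges the number
$$s_eP^+_e(\tau^+)-s_eP^-_e(\tau^-)+\zeta a_e$$
is within $\zeta/2$ of $\zeta\sigma_e$, and so has sign $\sigma_e$. For a fixed pair of tuples, these are $m$ polynomials of degree at most $r$ in at most $3n$ variables, because $\dim H^\perp\le n$. A Hamming ball of radius $3m/100$ has at most $2^{m/5}$ elements. Counting all $\sigma$ gives
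$$2^m\le2^{Cn\zeta^{-r}\log n}\,(17rm/n)^{3n}\,2^{m/5}.$$
Since $m=C_1n\zeta^{-r}\log n$, this is false for large $C_1$.

So some $\xi\in H\cap[-1,1]^E$ satisfies (5.2) and has at least $m/100$ coordinates equal to $\pm1$. After replacing $\xi$ by $-\xi$ if necessary, at least $m/200$ of them equal $-1$. The weights $s_e(1+\xi_e)$ are nonnegative, preserve all degrees, and remove those edges.

Repeat while $m>C_2n\varepsilon^{-r}\log n$. The successive values of $\zeta$ increase by factors of at least $(200/199)^{1/r}$, and the last is at most $(C_1/C_2)^{1/r}\varepsilon$. For large $C_2$, their sum is at most $\varepsilon/2$, so the accumulated relative error is at most $\varepsilon$. The matrix $\Delta$ has not changed, and (2.2) completes the proof. ∎

Summing over columns shows that one subhypergraph preserves the objective of (2.3) within a factor $1\pm\varepsilon$, for every $k$ and every feasible $X$. For the clique tensor of a connected $r$-uniform hypergraph, it also preserves the second smallest Z-eigenvalue within this factor. Indeed, by [8, Theorem 3.3], that eigenvalue is the minimum of $\mathcal L\mathbf x^r$ over Euclidean unit vectors orthogonal to $(d_i^{1/r})_{i\in V}$.

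## 6. Conclusions

For each fixed $1\le p<\infty$, large $n$, and small $\varepsilon$, we have determined up to constant factors the worst-case number of bits needed to store an $n$-point $\ell_p$ metric. At fixed accuracy, the dependence on $n$ and $\Phi$ is the same as in Euclidean space. For Laplacian tensors of fixed even order, this gives nearly linear descriptions of the edge costs of an embedding, and sparsifiers with nearly linearly many edges.

The lower bound concerns arbitrary configurations in unrestricted dimension. Solutions of (2.3), especially those with few columns, may have shorter descriptions. We have not optimized the dependence on $p$. The proof of Theorem 5.4 does not give a polynomial-time construction, and we leave open whether its factor $\log n$ is needed when edge sizes are unrestricted.
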